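# Detecting Arbitrary Planted Induced Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a large network contains a known template is a basic task in pattern recognition and network analysis. We study the case where an arbitrary graph on $k$ vertices is planted as an induced subgraph of $G(n,1/2)$. Efficient tests are known when the template is noticeably denser or sparser than its surroundings, but for general templates the available method is a search taking time $n^{O(\log n)}$.

We show that every template with $2\log_2n+3\le k=o(n)$ can be detected with vanishing error in time $n^{O(\log(n/k))}$. Every template of linear size can be detected in polynomial time with arbitrarily small constant error. Conversely, for almost every template, polynomials built from patterns on at most $2\log_2(n/k)$ vertices fail.

We also determine which signed subgraph counts are needed. When planting only adds edges, stars are known to be optimal among constant-degree polynomials. For induced planting, every connected graph is needed: for each one, there are templates for which its count succeeds while every polynomial of degree up to order $\log^2n$ that avoids it fails.

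## 1 Introduction

Many questions about networks ask whether a known structure is present in a larger graph. The structure might be a circuit in a connectome, an arrangement of parts in an image, or a group of accounts in a communication network. Missing edges are often as much a part of the structure as present ones, so the object sought is an induced subgraph.

The standard statistical version of this problem plants a $k$-vertex template in the random graph $G(n,1/2)$. When the template is a clique, efficient tests are known once $k$ is of order $\sqrt n$ [1]. The same holds for any template whose edge density is bounded away from $1/2$ [2].

Most templates have density close to $1/2$, however, and have unremarkable degrees and eigenvalues. A random template is conjectured to be hard to detect [3], and there is low-degree evidence for this whenever $k\le n^{1-\Omega(1)}$ [4]. One can always search exhaustively for a piece of the template with $O(\log n)$ vertices, which takes time $n^{O(\log n)}$. To our knowledge no faster test has been shown to work for all templates, even when the template covers half of the vertices.

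A related question is which statistics should be computed. Yu, Zadik and Zhang [5] asked when a constant-degree polynomial detects a given template, what the best such polynomial looks like, and which features of the template it uses. They answered these questions for the model in which planting only adds edges, and noted that the induced model is a different problem.

We will not consider the task of locating the planted copy. Our goal is to understand detection in the induced model with no assumption on the template. We give a test that runs in time $n^{O(\log(n/k))}$ for every template, together with low-degree evidence that this exponent has the right order. We show that no connected pattern can be left out of a universal list of test statistics. Finally, we give a criterion for detection at each constant degree.

## 2 Background for Subgraph Detection

In this section we review related models and algorithms and define the testing problem. We use the following notation.

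Let $[n]=\{1,\dots,n\}$ and $(n)_v=n(n-1)\cdots(n-v+1)$. Logarithms are to base 2. We represent a graph by its *signed adjacency matrix*, which has $+1$ for edges, $-1$ for non-edges, and zeros on the diagonal. The template $A$ has order $k$, the observed graph $B$ has order $n$, and
$$R=n/k.$$

A *pattern* is an unlabeled graph $F$ without isolated vertices. It has $v(F)$ vertices, $e(F)$ edges and $\mathrm{aut}(F)$ automorphisms. For a symmetric matrix $M$ of order $m$, the *signed count* of $F$ and its normalization are
$$S_F(M)=\sum_{\substack{\phi:V(F)\to[m]\\ \text{injective}}}\ \prod_{uv\in E(F)}M_{\phi(u)\phi(v)},\qquad Z_F(M)=m^{-v(F)/2}S_F(M).$$
Both equal 1 for the empty pattern, which we do not regard as connected. For a set $E$ of vertex pairs, let $\chi_E(M)=\prod_{uv\in E}M_{uv}$.

### 2.1 Contrasts with Other Planted Models

In the *union model*, the edges of the template are added to a random graph and its non-edges are ignored [5, 6]. There, if any constant-degree polynomial strongly separates the two hypotheses, then the signed count of a star does [5]. The expected value of every monomial is nonnegative in that model. In the induced model these values can have either sign, and they can cancel.

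Bangachev and Bresler [7] study the same question for block models. They show that stars and 4-cycles suffice for several families, and conjecture that these together with triangles always suffice. Vertex labels in a block model are drawn independently, whereas each vertex of our template appears exactly once. Our results therefore do not bear on their conjecture.

Information-theoretic guarantees for locating a random template are given in [8, 9].

### 2.2 Detection Algorithms

For two correlated random graphs, one can test by correlating their subgraph counts over a large family of patterns. This idea is due to Barak et al. [10] and was developed for signed trees by Mao et al. [11]. Their analyses use the randomness of both graphs. For a fixed template, all the relevant counts could be close to zero, which would leave nothing to correlate.

Our tests also draw on three classical ideas. Guessing a few vertices of the planted graph appears in [1]. Classifying vertices by their adjacencies to a small set appears in [12]. The Gaussian behavior of signed counts in $G(n,1/2)$ was developed by Janson [13]. We prove a version of it that holds around a fixed template.

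### 2.3 Statistical Model

**Definition (Planted induced subgraph).** Under $\mathbb Q$, the entries $B_{uv}$ with $u<v$ are independent uniform signs. Under $\mathbb P$, an injection $\pi:[k]\to[n]$ is drawn uniformly, $B_{\pi(u)\pi(v)}=A_{uv}$ for all $u,v\in[k]$, and the remaining entries above the diagonal are independent uniform signs.

A test is given both $A$ and $B$. Its *error* is the sum of its error probabilities under $\mathbb P$ and $\mathbb Q$.

Given $\pi$, the mean of $B$ is a relabeling of $A\oplus\mathbf 0_{n-k}$, the centered and padded template of [8]. Signed counts are multilinear and invariant under relabeling, so
$$\mathbb E_{\mathbb P}S_F(B)=S_F(A),\qquad \mathbb E_{\mathbb P}Z_F(B)=R^{-v(F)/2}Z_F(A).\tag{1}$$
Under $\mathbb Q$, a nonempty pattern has $\mathbb E S_F(B)=0$ and $\mathbb E S_F(B)^2=\mathrm{aut}(F)(n)_{v(F)}$.

Our lower bounds use the low-degree framework [14, 15]. We write polynomials in the basis $\{\chi_E\}$ and identify each monomial with the graph formed by $E$. A nonconstant polynomial $f$ *strongly separates* $\mathbb P$ and $\mathbb Q$ if
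$$\max\{\mathrm{Var}_{\mathbb P}f,\mathrm{Var}_{\mathbb Q}f\}^{1/2}=o\big(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\big).$$
It *weakly separates* them if this holds with $O(\cdot)$ in place of $o(\cdot)$.

## 3 Testing Approaches

Besides exhaustive search, we consider three tests.

*Single count.* Choose a pattern $F$ and report a planted copy if $|Z_F(B)|$ is large.

*Residual counts.* Let $J_1,\dots,J_N$ be all the connected patterns on $w$ vertices. Report a planted copy if
$$T=\sum_{j=1}^N\frac{\big(S_{J_j}(B)-S_{J_j}(A)\big)^2}{\mathrm{aut}(J_j)\,n^w}\tag{2}$$
is small.

*Residual histograms.* Guess the images of $t$ template vertices, and form the histogram of adjacencies of all other vertices to these seeds. Subtract the corresponding histogram of the template. Report a planted copy if what remains looks like the histogram of $n-k$ random vertices.

The first test needs the template to be unusual in some way. The other two use the fact that a fixed template contributes no randomness. Once its contribution is subtracted, the remainder fluctuates slightly less than it would under $\mathbb Q$, even if the quantity subtracted is zero. For each count in (2), the variance drops by a fraction of about $R^{-w}$. There are roughly $2^{w^2/2}$ counts, so the drop becomes visible when $w$ is a large enough multiple of $\log R$.

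### 3.1 Theory

Limits are taken as $n\to\infty$, and the template may depend arbitrarily on $n$. Proofs are in Appendix B.

We begin with a negative result. It shows that the optimality of stars has no analogue for induced planting.

**Theorem 1.** *Let $H$ be a connected pattern on $h$ vertices and let $0<\gamma<1/(2h)$. Suppose that $R\to\infty$ and $R\le k^\gamma$. Then there are templates for which both of the following hold.*

1. *The signed count of $H$ strongly separates $\mathbb P$ and $\mathbb Q$.*
2. *No polynomial of degree at most $(\log R)^2/16$ whose monomials have no connected component isomorphic to $H$ weakly separates $\mathbb P$ and $\mathbb Q$.*

For these templates, the count of every other fixed connected pattern fails, including all subgraphs and supergraphs of $H$. When $n$ is about $k^{1+\gamma}$, the second statement covers degrees up to a constant times $\log^2n$.

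Although no short list of statistics is universal, one algorithm handles every template. It is given in Section 3.2.

**Theorem 2.** *Fix an integer $w_0\ge200$ and let $w=\max\{w_0,\lceil5\log R\rceil\}$. For every template with $2\log n+3\le k\le n/2$, Algorithm 1 runs in time $n^{O(w)}$ and has error at most*
$$26\cdot2^{-w^2/20}+o(1),$$
*where the $o(1)$ term is uniform in $k$ and $A$. In particular:*

1. *If $k=o(n)$, every template is detected with error $o(1)$ in time $n^{O(\log(n/k))}$.*
2. *For all $c,\delta>0$, every template with $k\ge cn$ is detected in polynomial time with error at most $\delta+o(1)$.*

This improves the order of the exponent in exhaustive search whenever $k=n^{1-o(1)}$. The restriction $k\le n/2$ is harmless. For larger $k$, add $n$ new vertices with random adjacencies to $B$ and relabel at random, which gives the same problem on $2n$ vertices.

The next result shows that, for polynomial tests, patterns on order $\log R$ vertices cannot be avoided. It extends the low-degree bound for random templates in [4] to all $k=o(n)$, by the same kind of second moment calculation.

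**Theorem 3.** *Suppose that $R\to\infty$. Let $\mathcal C$ consist of the connected patterns that have at most $2\log R$ vertices or at most $(\log R)^2/16$ edges. For a $1-o(1)$ fraction of the templates on $[k]$, no polynomial whose monomials have all their components in $\mathcal C$ weakly separates $\mathbb P$ and $\mathbb Q$, whatever its degree.*

Finally, at each constant degree the outcome is decided by finitely many counts of the template.

**Theorem 4.** *Fix $D\ge1$, let $k\le n/2$, and let*
$$\Delta=\max\big\{|S_F(A)|\,n^{-v(F)/2}:\ F\text{ connected},\ e(F)\le D\big\}.$$
*If $\Delta=O(1)$, no polynomial of degree at most $D$ strongly separates $\mathbb P$ and $\mathbb Q$. If $\Delta\to\infty$ and $F$ attains the maximum, the test $|Z_F(B)|>\sqrt\Delta$ has error $o(1)$.*

By Theorem 1, no pattern can be dropped from this maximum. As an example, taking $F$ to be an edge shows that a template with density bounded away from $1/2$ is detected when $k\gg\sqrt n$. Two disjoint cliques of equal size have density $1/2-o(1)$, but $S_{K_3}(A)=(k)_3$, so triangles detect them in the same range.

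### 3.2 Computation

For a tuple $x$ of $t$ distinct vertices of $B$, each other vertex $u$ has a signature $(B_{x_1u},\dots,B_{x_tu})\in\{\pm1\}^t$. Let $h_x$ be the histogram of these $n-t$ signatures. Let $h_A$ be the analogous histogram in $A$ for the tuple $(1,\dots,t)$.

Write $\mathrm{Mult}(m)$ for the histogram of $m$ independent uniform signatures. Let $p$ be the probability mass function of $h_A+\mathrm{Mult}(n-k)$, and let $q$ be that of $\mathrm{Mult}(n-t)$.

**Algorithm 1.** Given $A$, $B$ and $w_0$, proceed according to the size of $R$.

1. If $R>n^{1/3}$, let $s=\lceil2\log n\rceil+2$. Report a planted copy if and only if $B$ contains an induced copy of the first $s$ vertices of $A$.
2. If $2^{(\log n)^{1/3}}<R\le n^{1/3}$, let $t=\lceil2\log R+3\log\log n\rceil$. Report a planted copy if and only if $p(h_x)\ge n^{t+1}q(h_x)$ for some tuple $x$.
3. Otherwise, let $w=\max\{w_0,\lceil5\log R\rceil\}$.
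   - (a) If some pattern $F$ on fewer than $4w$ vertices has $|Z_F(A)|>k^{1/20}$, fix one such $F$. Report a planted copy if and only if $|Z_F(B)|>n^{1/40}$.
   - (b) If there is no such pattern, report a planted copy if and only if $T\le(1-R^{-w}/2)N$.

Step 1 takes time $n^{s+O(1)}\le n^{6\log R+O(1)}$. In step 2, the values of $p$ and $q$ are rational numbers with polynomially many bits, so the time is $n^{t+O(1)}=n^{(2+o(1))\log R}$. In step 3 we have $w=O((\log n)^{1/3})$, so there are only $2^{O(w^2)}=n^{o(1)}$ patterns to consider. Direct enumeration then takes time $n^{4w+O(1)}$.

## 4 Discussion

We have shown that the ratio $n/k$ alone bounds the cost of detecting an induced template. Step 3 thresholds a polynomial of degree $O(\log^2R)$, and for almost every template Theorem 3 rules out even weak separation at a constant fraction of that degree. Particular templates can be much easier, and by Theorem 1 any connected pattern can be the reason.

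These results have limits. The lower bounds concern polynomial tests and do not prove hardness for all algorithms. For templates of linear size, a fixed polynomial running time gives a small constant error, and making the error vanish by our method requires an exponent that grows, however slowly. The constants in the exponent are far from practical.

It remains open whether every template of linear size can also be located in polynomial time. It would also be useful to extend Theorem 2 to noisy copies and to sparse background graphs.

## Appendix A: Auxiliary Results

We use three published facts about polynomials. The *influence* of a variable is the sum of the squared coefficients of the monomials containing it. Below, $C$ denotes an absolute constant that may change from line to line.

**Proposition 5.** *Let $f$ be a nonconstant multilinear polynomial of degree at most $d$. Let $X$ consist of independent uniform signs, and let $G$ consist of independent standard Gaussians.*

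1. *[16, Theorem 9.21] For $r\ge2$, $\|f(X)\|_r\le(r-1)^{d/2}\|f(X)\|_2$.*
2. *[17, Theorem 2.1] If every influence is at most $\tau\,\mathrm{Var}f(X)$, then the distribution functions of $f(X)$ and $f(G)$ differ everywhere by at most $Cd\,\tau^{1/(8d)}$.*
3. *[18] For $\epsilon>0$, $\Pr[|f(G)|\le\epsilon\|f(G)\|_2]\le Cd\,\epsilon^{1/d}$.*

These facts imply that a signed count with a large mean is large with high probability, whatever its variance.

**Proposition 6.** *Let $n\ge6$ and $k\le n/2$. Let $F$ have at most $D$ edges and satisfy $\mu=\mathbb E_{\mathbb P}Z_F(B)\ne0$. For $0<\epsilon<1$,*
$$\mathbb P\big[|Z_F(B)|\le\epsilon|\mu|\big]\le CD\big(\epsilon^{1/D}+(2D/n)^{1/(8D)}\big).$$

*Proof.* We may place the template on $[k]$. Then $Z_F(B)$ is a multilinear polynomial $f$, of degree at most $D$, in the remaining independent signs. The claim is immediate if $f$ is constant.

Otherwise, note that $f$ is invariant under permutations of the $n-k$ outside vertices. Every variable has an orbit of size at least $n-k\ge n/2$, and influences are constant on orbits. The influences sum to at most $D\,\mathrm{Var}f$, so each is at most $(2D/n)\mathrm{Var}f$. Now apply parts 2 and 3 of Proposition 5, using $\|f(G)\|_2\ge|\mu|$. ∎

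We next expand products of counts. Let $F_1,\dots,F_r$ be nonempty patterns with $s$ vertices in total, and let $M$ be a signed adjacency matrix of order $m\ge s$. A tuple of injections determines a partition $\sigma$ of these $s$ vertices according to their images. Each block contains at most one vertex of each $F_j$.

Let $F_\sigma$ be the pattern formed by the pairs of blocks that are joined by an odd number of edges. Suppose that it uses $v_\sigma$ blocks, and call the other $i_\sigma$ blocks *cancelled*. Since off-diagonal entries of $M$ square to 1,
$$\prod_{j=1}^rS_{F_j}(M)=\sum_\sigma(m-v_\sigma)_{i_\sigma}\,S_{F_\sigma}(M),\qquad v_\sigma+2i_\sigma\le s.\tag{3}$$
The inequality holds because a singleton block cannot be cancelled.

**Proposition 7.** *Suppose also that $F_1,\dots,F_r$ are connected. Then*
$$\prod_{j=1}^rZ_{F_j}(M)=\sum_{\nu}\Big(\prod_{\{i,j\}\in\nu}\mathrm{iso}(F_i,F_j)\Big)Z_{F_\nu}(M)+\sum_{F:\,v(F)<s}\epsilon_FZ_F(M).$$
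*Here $\nu$ ranges over the partial matchings of $[r]$, $\mathrm{iso}$ counts isomorphisms, and $F_\nu$ is the disjoint union of the unmatched patterns. The coefficients $\epsilon_F$ depend on $M$ only through $m$, and $\sum_F|\epsilon_F|\le s^{s+2}m^{-1/2}$.*

*Proof.* After normalizing (3), the coefficient of $Z_{F_\sigma}$ is $m^{(v_\sigma-s)/2}(m-v_\sigma)_{i_\sigma}$. It is at most $m^{-1/2}$ when $v_\sigma+2i_\sigma<s$.

Equality $v_\sigma+2i_\sigma=s$ holds exactly when every cancelled block is a pair and every other block is a singleton. In that case, consider a cancelled pair with $u\in F_i$ and $u'\in F_j$. The edges at $u$ must coincide with the edges at $u'$. Hence the neighbors of $u$ are paired with the neighbors of $u'$, and those blocks are also cancelled. By connectivity, $\sigma$ identifies $F_i$ with $F_j$ through an isomorphism.

The equality cases are therefore the partitions counted by the first sum. Each has a coefficient in $[1-s^2/m,1]$, and the partition into singletons has coefficient exactly 1. There are at most $s^s$ partitions in all, which gives the bound on the remainder. ∎

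Applying this identity to both $A$ and $B$ gives the drop in variance on which (2) relies.

**Proposition 8.** *Let $J_1,\dots,J_N$ be distinct connected patterns on $w$ vertices, where $4w\le k$. Put*
$$Y_j=\frac{Z_{J_j}(B)}{\sqrt{\mathrm{aut}(J_j)}},\qquad y_j=\frac{Z_{J_j}(A)}{\sqrt{\mathrm{aut}(J_j)}},\qquad\rho=R^{-w}.$$
*Let $g_1,\dots,g_N$ be independent standard Gaussians. Let $1\le r\le4$, and suppose that $K\ge1$ bounds $|Z_F(A)|$ for all $F$ with fewer than $rw$ vertices. Then for all $j_1,\dots,j_r\in[N]$,*
$$\Big|\mathbb E_{\mathbb P}\prod_{i=1}^rY_{j_i}-\mathbb E\prod_{i=1}^r\big(\sqrt\rho\,y_{j_i}+\sqrt{1-\rho}\,g_{j_i}\big)\Big|\le11\eta,\qquad\Big|\mathbb E_{\mathbb Q}\prod_{i=1}^rY_{j_i}-\mathbb E\prod_{i=1}^rg_{j_i}\Big|\le\eta,$$
*where $\eta=(4w)^{4w+2}Kk^{-1/2}$.*

*Proof.* Call a partial matching $\nu$ of $[r]$ admissible if it pairs $i$ with $i'$ only when $j_i=j_{i'}$. Let $I(\nu)$ be its set of unmatched indices. For $I\subseteq[r]$, let
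$$U_I=Z_{\bigsqcup_{i\in I}J_{j_i}}(A)\prod_{i\in I}\mathrm{aut}(J_{j_i})^{-1/2}.$$
By Proposition 7 for $B$ and by (1), the moment under $\mathbb P$ is within $\eta$ of
$$\sum_{\nu\text{ admissible}}\rho^{|I(\nu)|/2}\,U_{I(\nu)}.\tag{4}$$

By the pairing formula for Gaussian moments, the corresponding Gaussian moment equals
$$\sum_{\nu_1\text{ admissible}}(1-\rho)^{|\nu_1|}\rho^{|I(\nu_1)|/2}\prod_{i\in I(\nu_1)}y_{j_i}.$$
This sum has at most 10 terms. Expand each product by Proposition 7 for $A$, which introduces an admissible matching $\nu_2$ of $I(\nu_1)$. Writing $\nu=\nu_1\sqcup\nu_2$, the Gaussian moment is within $10\eta$ of
$$\sum_{\nu\text{ admissible}}\rho^{|I(\nu)|/2}\,U_{I(\nu)}\sum_{\nu_1\sqcup\nu_2=\nu}(1-\rho)^{|\nu_1|}\rho^{|\nu_2|}.$$
The inner sum is 1, so this equals (4).

Under $\mathbb Q$, only the empty pattern has nonzero mean. By Proposition 7, the moment is then within $\eta$ of the number of admissible perfect matchings, which is $\mathbb E\prod_ig_{j_i}$. ∎

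The lower bounds use the following two estimates.

**Proposition 9.** *Let $\mathcal F$ be a set of nonempty patterns, and define*
$$\mathrm{Adv}^2(\mathcal F)=\sum_{F\in\mathcal F:\ v(F)\le k}\frac{S_F(A)^2}{\mathrm{aut}(F)\,(n)_{v(F)}}.$$
*If every nonconstant monomial of $f$ has its pattern in $\mathcal F$, then $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{Adv}^2(\mathcal F)\,\mathrm{Var}_{\mathbb Q}f$.*

*Proof.* The monomials are orthonormal under $\mathbb Q$. A pattern $F$ on $v$ vertices corresponds to $(n)_v/\mathrm{aut}(F)$ monomials. By (1) and symmetry, each has mean $S_F(A)/(n)_v$ under $\mathbb P$, which is zero if $v>k$. Apply the Cauchy–Schwarz inequality. ∎

**Proposition 10.** *For integers $v,D\ge1$, at most $4^{v\sqrt D}$ graphs on $[v]$ have at most $D$ edges.*

*Proof.* Let $u=v/\sqrt D$. If $u\le4$, the number is at most $2^{v^2/2}\le4^{v\sqrt D}$. If $u>4$, the usual bound on binomial sums gives at most $(eu^2/2)^D\le4^{uD}=4^{v\sqrt D}$. ∎

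## Appendix B: Proofs of Main Results

### Proof of Theorem 1

We construct a random template and show that it has the required properties with positive probability. Unsubscripted expectations in this proof are over the template.

**Construction.** Fix $\tau$ with $\gamma h/2<\tau<1/4$, and put $\theta=k^\tau$ and $\beta=\theta k^{-h/2}$. Label the vertices of $H$ by $[h]$ so that $\{1,2\}$ is an edge. Choose disjoint sets $V_1,\dots,V_h\subseteq[k]$ of size $\ell=\lfloor k/h\rfloor$.

A *transversal copy* is the image of $H$ under a map that sends each $i$ into $V_i$. A vertex pair is *special* if it joins $V_1$ to $V_2$. Each transversal copy has exactly one special edge.

First draw all non-special entries of $A$ as independent uniform signs. For each special pair $a$, let
$$b_a=\beta\sum_{H'\ni a}\chi_{H'\setminus\{a\}}(A),$$
where the sum is over the transversal copies containing $a$. This depends only on non-special entries. Let $\mathcal G$ be the event that $|b_a|\le1$ for every $a$. Then draw the special entries as conditionally independent signs with means $b_a\mathbf 1_{\mathcal G}$.

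The sum defining $b_a$ has $\ell^{h-2}$ distinct monomials, so $\|b_a\|_2\le\theta/k$. Part 1 of Proposition 5 with $r=k^{1/e(H)}$ gives $\|b_a\|_r\le k^{-1/4}$. Markov's inequality and a union bound then give $\Pr[\mathcal G^c]\le k^{2-r/4}$.

**Means of monomials.** Let $E$ be a set of pairs, with special part $E_1$ and non-special part $E_0$. Expanding the product gives
$$\kappa(E):=\mathbb E\Big[\chi_{E_0}\prod_{a\in E_1}b_a\Big]=\beta^{|E_1|}\,\#\Big\{(H_a)_{a\in E_1}:\ \mathop{\triangle}_{a\in E_1}H_a=E\Big\},\tag{5}$$
where each $H_a$ is a transversal copy containing $a$, and $\triangle$ denotes the symmetric difference of edge sets. Since $|b_a|\le k^h$ always,
$$|\mathbb E\chi_E-\kappa(E)|\le k^{h|E|}\Pr[\mathcal G^c].$$
Every sum below has $k^{O(\log^2k)}$ terms, each with $|E|=O(\log^2k)$. Since $r$ is a fixed positive power of $k$, replacing $\mathbb E\chi_E$ by $\kappa(E)$ changes such a sum by $o(1)$, uniformly.

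**A second moment bound.** Let $F$ be a nonempty pattern with $v$ vertices and at most $D\le\log^2k$ edges. Suppose that $c$ of its components are isomorphic to $H$, and put $L=2D(h+2)$. We claim that for all large $k$,
$$\mathbb EZ_F(A)^2\le5L^{2v}(\theta L^h)^{2c}.\tag{6}$$

By (5), up to $o(1)$ the left side is a sum of weights $k^{-v}\beta^m$ over the following configurations. A configuration consists of two injections of $F$, with images $F'$ and $F''$, and one transversal copy $H_a$ for each of the $m\le2D$ special edges $a$ of $F'\triangle F''$. Every vertex pair must be an edge of an even number of these $m+2$ pieces.

Let $d(x)$ be the number of pieces containing the vertex $x$. No piece has an isolated vertex, so every used vertex has $d(x)\ge2$. If $d(x)=2$, the two pieces containing $x$ have the same edges at $x$. Put
$$\xi=\sum_{x\text{ used}}(d(x)-2).$$

Consider a copy $H_a$, and say that $a\in F'$. Suppose that every vertex shared by $H_a$ and $F'$ has $d(x)=2$. The shared vertices include the ends of $a$, and at each shared vertex the two pieces have the same edges. Since $H$ is connected, $H_a$ is then a component of $F'$. The copies $H_a$ are distinct, so this happens for at most $2c$ of them.

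Every other copy contains a vertex $x$ of $F'\cup F''$ with $d(x)\ge3$. Such a vertex lies in at most $d(x)-1\le2(d(x)-2)$ copies. Therefore
$$m\le2c+2\xi.$$

The pieces have $2v+mh\le L$ vertices counted with multiplicity, and they use $(2v+mh-\xi)/2$ distinct vertices. Hence there are at most $L^{2v+mh}k^{(2v+mh-\xi)/2}$ configurations with given $m$ and $\xi$. Their total weight is at most $L^{2v}(\theta L^h)^mk^{-\xi/2}$. Summing over $m\le2c+2\xi$ and then over $\xi$ gives at most
$$2L^{2v}(\theta L^h)^{2c}\sum_{\xi\ge0}\big(\theta^2L^{2h}k^{-1/2}\big)^\xi.$$
The ratio of this series tends to zero because $\tau<1/4$. This proves (6).

**Polynomials that avoid $H$.** Let $D=\lfloor(\log R)^2/16\rfloor$. Let $\mathcal F$ consist of the nonempty patterns with at most $D$ edges and no component isomorphic to $H$. These have $v\le2D$ vertices, so $(n)_v\ge(n/2)^v$. By (6) and Proposition 10,
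$$\mathbb E\,\mathrm{Adv}^2(\mathcal F)\le5\sum_{v\ge2}4^{v\sqrt D}(2/R)^vL^{2v}\le5\sum_{v\ge2}\Big(\frac{2L^2}{\sqrt R}\Big)^v=o(1),$$
since $L=O(\log^2R)$. By Markov's inequality, $\mathrm{Adv}^2(\mathcal F)=o(1)$ with probability $1-o(1)$.

**The count of $H$.** All values of $\kappa$ are nonnegative, and $\kappa(E)\ge\beta$ when $E$ is a transversal copy. Thus
$$\mathbb EZ_H(A)\ge\theta(\ell/k)^h-o(1)=\Omega(\theta).$$
Applying (6) with $D=e(H)$ gives $\mathbb EZ_H(A)^2=O(\theta^2)$. By Cauchy–Schwarz, any random variable $Z$ with positive mean satisfies $\Pr[Z\ge\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$. So $Z_H(A)=\Omega(\theta)$ with probability bounded away from zero.

A pattern on fewer than $2h$ vertices has at most one component isomorphic to $H$. There are finitely many such patterns, and (6) with constant $D$ shows that they all satisfy $|Z_F(A)|\le k^{1/4}$ with probability $1-o(1)$.

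Fix a template with all three properties. Proposition 9 gives the second statement of the theorem. By (1),
$$\mathbb E_{\mathbb P}Z_H(B)=R^{-h/2}Z_H(A)=\Omega(k^{\tau-\gamma h/2})\to\infty.$$
Proposition 8 with $J_1=H$, $r=2$ and $K=k^{1/4}$, together with (1), gives $\mathrm{Var}_{\mathbb P}Z_H(B)=O(1)$. Under $\mathbb Q$ the mean is zero and the variance is at most $\mathrm{aut}(H)$. This proves the first statement. ∎

### Proof of Theorem 2

The running time was bounded in Section 3.2. We bound the error of each step.

**Step 1.** The test never errs under $\mathbb P$. Under $\mathbb Q$ it errs with probability at most $n^s2^{-s(s-1)/2}\le2^{-s/2}=o(1)$.

**Step 2.** Under $\mathbb Q$, each $h_x$ has law $q$. By Markov's inequality, a given tuple passes with probability at most $n^{-t-1}$. The error under $\mathbb Q$ is therefore at most $1/n$.

Under $\mathbb P$, the histogram of the tuple $(\pi(1),\dots,\pi(t))$ has law $p$. This tuple fails with probability at most
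$$n^{(t+1)/2}\sum_z\sqrt{p(z)q(z)}.\tag{7}$$
Put $\lambda=(n-t)/2^t$ and $c=(k-t)/(n-t)$, and let $\lambda'=(n-k)/2^t=(1-c)\lambda$. For large $n$ we have $\lambda\ge1$ and $c\ge1/(2R)$.

The vector $\mathrm{Mult}(m)$ has the law of independent Poisson variables with mean $m/2^t$, conditioned to sum to $m$. The conditioning event has probability at least $1/(e\sqrt m)$. So the sum in (7) is at most
$$e\sqrt n\prod_{\omega\in\{\pm1\}^t}\sum_{j\ge0}\sqrt{p_\omega(j)q_0(j)},$$
where $p_\omega$ is the law of $h_A(\omega)+\mathrm{Poisson}(\lambda')$ and $q_0$ is the law of $\mathrm{Poisson}(\lambda)$.

We bound each factor uniformly in the shift $a=h_A(\omega)$. Let $f(j)=(j-a-\lambda')^2$ and $b=\lambda-a-\lambda'$. A Poisson variable with mean $\lambda$ has fourth central moment $3\lambda^2+\lambda$, so
$$\mathbb E_{q_0}f-\mathbb E_{p_\omega}f=c\lambda+b^2,\qquad\mathbb E_{p_\omega}f^2\le4\lambda^2,\qquad\mathbb E_{q_0}f^2\le8(4\lambda^2+b^4).$$
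Write $q_0-p_\omega=(\sqrt{q_0}-\sqrt{p_\omega})(\sqrt{q_0}+\sqrt{p_\omega})$ and apply Cauchy–Schwarz. This gives
$$\sum_j\Big(\sqrt{q_0(j)}-\sqrt{p_\omega(j)}\Big)^2\ge\frac{(c\lambda+b^2)^2}{72\lambda^2+16b^4}\ge\frac{c^2}{72}.$$
Each factor is therefore at most $1-c^2/144$. Since $c^22^t\ge(\log n)^3/4$ and $t=O(\log n)$, the bound (7) is at most
$$e\,n^{(t+2)/2}\exp\{-(\log n)^3/576\}=o(1).$$

**Step 3.** Here $w$ and $\log R$ are both $O((\log n)^{1/3})$. Consequently $k=n^{1-o(1)}$, while $N$, $R^{2w}$ and $(4w)^{4w+2}$ are all $n^{o(1)}$.

*Case (a).* Under $\mathbb Q$, the count $Z_F(B)$ has mean zero and variance at most $(4w)!=n^{o(1)}$. Chebyshev's inequality gives error $o(1)$.

Under $\mathbb P$, equation (1) gives
$$|\mathbb E_{\mathbb P}Z_F(B)|\ge R^{-2w}k^{1/20}=n^{1/20-o(1)}.$$
Apply Proposition 6 with $\epsilon=n^{-1/50}$ and $D=8w^2=O((\log n)^{2/3})$. The error is at most $CD\exp\{-\Omega((\log n)^{1/3})\}=o(1)$.

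*Case (b).* Proposition 8 applies with $K=k^{1/20}$. In its notation,
$$T=\sum_{j=1}^N(Y_j-\sqrt\rho\,y_j)^2.$$
Put $z=\rho\sum_jy_j^2\le NK^2$. If $Y$ is replaced by the Gaussian vector corresponding to $\mathbb P$, then $T$ has mean $(1-\rho)N$ and variance at most $2N$. If $Y$ is replaced by the Gaussian vector corresponding to $\mathbb Q$, then $T$ has mean $N+z$ and variance $2N+4z$.

Let $a$ be either of these two means. Then $(T-a)^2$ is a polynomial of degree 4 in $Y$, and the absolute values of its coefficients sum to at most $(6NK^2)^2$. By Proposition 8, its true expectation differs from the Gaussian one by at most
$$396\,N^2(4w)^{4w+2}K^5k^{-1/2}=n^{-1/4+o(1)}.$$
For large $n$ it follows that
$$\mathbb E_{\mathbb P}\big(T-(1-\rho)N\big)^2\le3N,\qquad\mathbb E_{\mathbb Q}(T-N-z)^2\le3N+4z.$$
By Markov's inequality, the error of the test is at most
$$\frac{3N}{(\rho N/2)^2}+\frac{3N+4z}{(\rho N/2+z)^2}\le\frac{24}{\rho^2N}+\frac{2}{\rho N}\le\frac{26}{\rho^2N}.$$

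It remains to bound $\rho^2N$. Every graph on $[w]$ in which vertex 1 is adjacent to all the others is connected, so $N\ge2^{\binom{w-1}{2}}/w!$. Using $\log R\le w/5$ and $w\ge200$,
$$\log(\rho^2N)\ge\binom{w-1}{2}-w\log w-2w\log R\ge\frac{w^2}{10}-\frac{3w}{2}-w\log w\ge\frac{w^2}{20}.$$
This proves the error bound.

For the first consequence, take $w_0=200$ and note that $w\to\infty$. For the second, choose $w_0\ge200$ so that $26\cdot2^{-w_0^2/20}\le\delta$, and note that $w$ stays bounded. ∎

### Proof of Theorem 3

By Proposition 10,
$$\sum_{F\in\mathcal C}R^{-v(F)}\le\sum_{2\le v\le2\log R}\Big(\frac{2^{(v-1)/2}}{R}\Big)^v+\sum_{v\ge2}R^{-v/2}.$$
Each term of the first sum is at most $2^{-v/2}$ and tends to zero for fixed $v$. By dominated convergence, the right side is $o(1)$.

Let $\mathcal F$ consist of the nonempty patterns whose components all lie in $\mathcal C$. For a uniformly random template, $\mathbb ES_F(A)^2=\mathrm{aut}(F)(k)_{v(F)}$. Also $(k)_v/(n)_v\le R^{-v}$, and a pattern is determined by the multiset of its components. Hence
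$$\mathbb E\,\mathrm{Adv}^2(\mathcal F)\le\sum_{F\in\mathcal F}R^{-v(F)}=\prod_{F\in\mathcal C}\big(1-R^{-v(F)}\big)^{-1}-1=o(1).$$
Markov's inequality and Proposition 9 complete the proof. ∎

### Proof of Theorem 4

Write $\mu_F=S_F(A)\,n^{-v(F)/2}$, and first suppose that $\Delta=O(1)$. We show by induction on $v(F)$ that $\mu_F=O(1)$ for every pattern with at most $D$ edges. This holds if $F$ is empty or connected, or if $v(F)>k$.

Otherwise write $F=F_1\sqcup F_2$ with both parts nonempty, and apply (3) to $A$. The partition into singletons contributes $S_F(A)$. Every other partition gives a pattern with fewer vertices and at most $D$ edges. Since $k^{i_\sigma}\le n^{(v(F)-v_\sigma)/2}$,
$$|\mu_F|\le|\mu_{F_1}\mu_{F_2}|+\sum_{\sigma\text{ not all singletons}}|\mu_{F_\sigma}|=O(1).$$
Thus $\mathrm{Adv}^2(\mathcal F)=O(1)$ when $\mathcal F$ is the finite set of nonempty patterns with at most $D$ edges. Proposition 9 then rules out strong separation.

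Now suppose that $\Delta\to\infty$ and that $F$ attains the maximum. Under $\mathbb Q$, Chebyshev's inequality bounds the error by $\mathrm{aut}(F)/\Delta=o(1)$. Under $\mathbb P$ we have $|\mathbb E_{\mathbb P}Z_F(B)|=\Delta$, and Proposition 6 with $\epsilon=\Delta^{-1/2}$ gives error $o(1)$. ∎
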